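# Whiskers of Optimized Rectilinear Regions in a Noisy Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoda et al. justified rectilinear regions for association rules by a random $N\times N$ grid, in which a target fades out over $K$ layers of pixels and the background is noise of density $1/N$. When the target is the lower half of the grid, they bounded the number of background pixels in the optimized-confidence region by $O(K\log^2K+K\log N)$. They asserted that a rectangular target behaves in the same way.

We show that it does not. Take a centered rectangle whose sides are fixed fractions of $N$, and use its area as the support threshold. In probability, the number of background pixels is $O(K)$ for $K\le(1-\varepsilon)\sqrt N$, but it jumps to order $N$ as $K$ passes $\sqrt N$. We find the limiting constant and its further jumps. Beyond a second transition near $K=N^{3/4}$, the number is $N^{1/2}K^{2/3}$ up to logarithmic factors. For the half-grid target with $K\le N^{1-\varepsilon}$, we improve the original bound to $O(K)$ in expectation.

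## 1 Introduction

### Optimized Regions

A two-dimensional association rule says that tuples falling in a region of a pixel grid tend to satisfy some condition. Among the regions of a given family that hold enough tuples, one with the highest success rate is called an optimized-confidence region. Fukuda et al. (1996) used x-monotone regions, which meet each column in an interval. Yoda et al. (1997) imposed the same requirement on rows, and argued that the resulting *rectilinear* regions are much less attracted by noise.

### A Model of Noise

Their argument uses a grid with one tuple per pixel. The success probability is $1/N$ outside a target $R$, and it rises linearly to 1 over the outer $K$ layers of $R$. We call the number of selected pixels outside $R$ the *overshoot*.

When $R$ is the lower half of the grid, their Theorem 4.1 bounds the rectilinear overshoot by $2K\log^2K+O(K\log N)$, against $\Omega(\sqrt K\,N)$ for x-monotone regions. They add, without proof, that the same asymptotics hold for a rectangle of width $\Omega(N)$ surrounded by $K$ layers.

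Do the corners of the target matter? To reach a noise pixel above a side of $R$, a region must include the whole column below that pixel. From a corner, however, it can grow a diagonal staircase one pixel wide. Such a *whisker* collects a longest increasing sequence of noise pixels, which gives about one success per $\sqrt N$ pixels. The outermost layer of $R$ gives one per $K$ pixels. For $K>\sqrt N$, the region should therefore trade real signal for noise.

### Main Results

We prove that it does, and we follow the overshoot through the whole range of $K$. For a centered $\alpha N\times\beta N$ rectangle with fixed $\alpha,\beta\in(0,1)$ and support threshold $|R|$, the following estimates hold in probability (Theorem 2.1).

| Number of layers | Overshoot |
|---|---|
| $K\le(1-\varepsilon)\sqrt N$ | $O(K)$ |
| $K\sim c\sqrt N$, $c>1$ | $\Theta(N)$, with an explicit constant for nonintegral $c$ |
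| $\sqrt N\ll K\le N^{3/4}/\log^5N$ | $(2-\alpha-\beta+o(1))N$ |
| larger $K$ | $\max(N,N^{1/2}K^{2/3})$, up to logarithmic factors |

Thus the asserted extension fails. At $K=2\sqrt N$, it predicts $O(\sqrt N\log^2N)$, whereas the overshoot is $\Theta(N)$. The original theorem, on the other hand, can be sharpened: for the half grid with $4\le K\le N^{1-\varepsilon}$, the largest overshoot of an optimized region has expectation $\Theta(K)$ (Theorem 2.2). We do not re-examine x-monotone regions.

The second transition occurs when the whiskers have reached the corners of the grid and begin to thicken. To locate it, we study increasing sequences in which two points may be out of order if they span at most $D$ pixels. For $N^{0.6}\le D\le N^{0.9}$, this freedom adds $D/\sqrt N$ points in expectation, up to logarithmic factors (Lemmas 4.2 and 4.3).

### Related Work

The proof of the theorem of Yoda et al. is in a technical report that we have not seen, and we know of no later analysis of their model. Later work on maximum-weight rectilinear sets concerns running time (González-Aguilar et al. 2021; arXiv:2612.33500).

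Leighton and Shor (1989) determined the order of the noise that a rough curve can enclose, and Otto, Palmieri, and Wagner (2025) study the optimal curves in a related model. In those works, noise is gained from area. Our whiskers are thinner than the spacing of the noise, so they belong to Ulam's problem on increasing subsequences (Baik, Deift, & Johansson 1999; Johansson 2000). Arias-Castro et al. (2005) relate that problem to spurious filaments in point data.

Elmasry (2010) and Basdevant and Gerin (2019) modify the order condition by additive slacks or gaps, whereas we relax it by an area. Our proofs for the relaxed problem use local modifications, in the spirit of Aizenman and Grimmett (1991) and van den Berg and Kesten (1993).

## 2 Regions and Models

### Rectilinear Regions

**Definition 2.1** A set of pixels is *rectilinear* if it is connected through shared edges and meets each row and each column in an interval. Each pixel is black (a success) or white. We write $hit(S)$ for the number of black pixels in $S$, and $conf(S)=hit(S)/|S|$. ∎

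Any two pixels of a rectilinear region $P$ are joined in $P$ by a path that is monotone in both coordinates (Castiglione & Restivo 2003). This has two consequences.

* **(F1)** The intersection of $P$ with a rectangle is rectilinear or empty.
* **(F2)** If all four closed quadrants of a pixel $z$ meet $P$, then $z\in P$.

For (F2), a monotone path between the two upper quadrants meets the column of $z$ at or above $z$. A path between the two lower quadrants meets it at or below $z$.

### The Two Models

**Definition 2.2** In the *half-grid model*, $N$ is even, $R$ is the lower half of the grid, and *layer* $i$ is the $i$-th row of $R$ from the top.

In the *rectangle model*, we fix $\alpha,\beta\in(0,1)$. We obtain $R$ by deleting $\lfloor(1-\alpha)N/2\rfloor$ columns from each side of the grid, and $\lfloor(1-\beta)N/2\rfloor$ rows from both the top and the bottom. Layer $i$ is the $i$-th ring of $R$ from the outside.

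In both models, $K$ is a positive integer, at most half the shorter side of $R$. Pixels are black independently, with probability $\min(1,i/K)$ in layer $i$ and $1/N$ outside $R$. Black pixels outside $R$ are *noise pixels*. A region $P$ is *optimal* if it maximizes $conf$ among rectilinear regions with at least $|R|$ pixels. Its *overshoot* is $X=|P-R|$. ∎

Yoda et al. describe the rectangle model in one sentence. We have carried over the threshold $|R|$ from their half-grid model.

**Definition 2.3** Put $u=2(\alpha+\beta)$ and $\bar s=2-\alpha-\beta$. For $s\ge0$, let
$$\varphi(s)=\max\{2\sqrt{xy}: x+y\le s,\ 0\le x\le1-\alpha,\ 0\le y\le1-\beta\},\qquad \Lambda(s)=\int_0^s\lceil r/u\rceil\,dr.\quad∎$$

The function $\varphi$ measures the yield of whiskers. It equals $s$ up to $2\min(1-\alpha,1-\beta)$, is increasing and strictly concave from there to $\bar s$, and is constant afterwards. It is concave and 1-Lipschitz. The function $\Lambda$ measures the loss from peeling layers off $R$.

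All limits are for $N\to\infty$, and constants may depend on $\alpha,\beta,\varepsilon$. An event is *likely* if its probability tends to 1, and *very likely* if it fails with probability $O(N^{-10})$. We write $O_p$ and $o_p$ for bounds in probability. They hold simultaneously for all optimal regions.

**Theorem 2.1** *In the rectangle model, the following hold.*

*(a) If $K\le(1-\varepsilon)\sqrt N$ for a fixed $\varepsilon>0$, then $X=O_p(K)$.*

*(b) Let $K\le N^{3/4}/\log^5N$ and $K/\sqrt N\to c\in(0,\infty]$. If $c<\infty$, the distance from $X/N$ to the set of maximizers of $c\varphi-\Lambda$ is $o_p(1)$. If $c=\infty$, then $X/N=\bar s+o_p(1)$.*

*(c) Let $K\ge N^{3/4}/\log^5N$ and $J=\max(1,K^{2/3}N^{-1/2})$. It is likely that*
$$NJ/\log^{11}N\le X\le NJ\log^4N.$$

In (b), the maximizer is unique when $c$ is not an integer, and all maximizers are positive when $c>1$. For a square target and nonintegral $c$, we obtain
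$$X/N\to\min\{4\alpha\lfloor c\rfloor,\ 2(1-\alpha)\}.$$
Each time $c$ passes an integer, one more layer of the target is exchanged for whiskers, until they run out of room.

**Theorem 2.2** *In the half-grid model, let $K\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The largest overshoot of an optimal region has expectation $O(K)$, and $\Theta(K)$ if $K\ge4$.*

## 3 The Price of Support

Let $V\ge0$ be the maximum of $hit(Q)-hit(R)$ over rectilinear $Q$ with $|Q|=|R|$.

**Lemma 3.1** *If $P$ is optimal and $0\le\lambda\le conf(R)$, then*
$$V+\lambda X\le hit(P-R)+\lambda|R-P|-hit(R-P).\tag{1}$$

**Proof:** Let $Q$ attain $V$. Then $conf(P)\ge conf(Q)\ge\lambda$, so $hit(P)\ge hit(Q)+\lambda(|P|-|R|)$. Subtract $hit(R)$. ∎

It is very likely that $conf(R)$ exceeds a positive constant, and $conf(R)=1-o(1)$ when $K=o(N)$. These facts justify every choice of $\lambda$ below.

For $0<j<K$, let $I(j)$ be the maximum of $(j/K)|R-P|-hit(R-P)$ over all rectilinear $P$. Let $I_0(j)$ be the same maximum when $|R-P|$ is required to be less than a quarter of the shorter side of $R$.

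**Lemma 3.2** *(a) In the rectangle model, with $\Lambda^*(j)=u\sum_{i\ge1}(j-i)_+$,*
$$E\,I(j)\le(N/K)\Lambda^*(j)+O\big(j^{3/2}\sqrt{N/K}+j\log N\big).$$

*(b) In both models, for fixed $j<1$, it is very likely that $I(j)=O(\log^2N)$. Moreover, $E\,I_0(j)=O(1)$.*

**Proof:** Let $\xi_1,\xi_2,\dots$ be independent, each a sum of independent Bernoulli variables with total mean $\mu$. For $0<\theta<1$ and $s=(1-\theta)/\theta$, we have $Ee^{-s\xi_1}\le e^{-\mu(1-e^{-s})}\le e^{-s\theta\mu}$. The maximal inequality for supermartingales gives
$$\Pr\Big(\max_{n\ge0}(\theta\mu n-\xi_1-\dots-\xi_n)\ge t\Big)\le e^{-t(1-\theta)/\theta}.\tag{2}$$
In particular, this maximum has mean at most $\theta/(1-\theta)$.

A layer consists of at most four segments, and $R-P$ meets each of them in a prefix and a suffix. Layers $i\ge K$ are entirely black and make no positive contribution, so we ignore them.

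(a) A layer $i>2j$ contributes $O(j/i)$ in expectation, by (2) with $\theta=j/i$. A layer $i\le2j$ has at most $uN+O(1)$ pixels, each of mean $(j-i)/K$. By Doob's inequality, its centered prefix and suffix sums contribute $O(\sqrt{Nj/K})$. Sum over the layers.

(b) Apply (2) to every layer. It is very likely that each layer $i$ contributes $O((\log N)/(i-j))$, which proves the first claim.

For $I_0$, (F2) shows that $R-P$ is a union of disjoint Young diagrams at the corners of $R$. In the rectangle model, cut each diagram along its diagonal. In the half-grid model, the two bottom diagrams are entirely black and can be ignored. Each remaining piece consists of the first $a_i$ pixels of a fixed segment of layer $i$, where $a_1\ge a_2\ge\cdots$.

Bound layers 1–3 by (2). Bound layers 4–7 by (2), counting their black pixels with weight $1/2$. For $k\ge2$, let $G_k=[2^k,2^{k+1})$ and $n=a_{2^{k+1}}$. The piece has at most $2^{k+1}n$ pixels in the layers $G_{k+1}$. Charge them to the black pixels among the first $n$ of each layer in $G_k$, again with weight $1/2$. This is (2) with $\mu\ge\frac{11}{8}4^k/K$ and $\theta\le\frac{32}{11}2^{-k}<1$. The resulting means are summable in $k$. ∎

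**Definition 3.1** In the rectangle model, a *whisker* at the top-right corner of $R$ is the union of a sequence of rectangles. The bottom-left pixel of each is the top-right pixel of its predecessor, and the predecessor of the first is $R$. Whiskers at the bottom-left corner are defined symmetrically. A monotone path leading outward from the corner is a special case. ∎

**Lemma 3.3** *It is very likely that every union $U$ of two whiskers at these corners, with $A=|U-R|\le N^{5/4}$, satisfies*
$$V\ge hit(U-R)-(1+o(1))(N/K)\Lambda(A/N)-\log^2N.$$

**Proof:** Fix a monotone path between the two corners of $R$ that crosses the outer $\sqrt N$ layers diagonally. Remove $A$ pixels of $R$ that are off this path, one layer at a time, starting each layer from its top-left and bottom-right corners. The removed pixels form two Young diagrams, one on each side of the path. What remains is rectilinear and contains the path. Its union with $U$ is therefore rectilinear and has $|R|$ pixels.

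Only $O(N^{1/4})$ layers are used, and each has $(u-o(1))N$ removable pixels. So the expected number of removed black pixels is at most $(1+o(1))(N/K)\Lambda(A/N)$. The order of removal is deterministic, and Chernoff's bound applies to all $A$ at once. ∎

## 4 Chains in Sparse Noise

In this section, the pixels of a box with sides at most $N$ are black independently with probability $1/N$. Coordinates start at 1, and pixels are ordered coordinatewise.

**Definition 4.1** The *span* of two pixels is the size of the smallest rectangle containing both. A *chain* is a totally ordered set of black pixels. A *$D$-chain* is a set of black pixels in which every incomparable pair has span at most $D$. Let $L(x,y)$ be the size of a largest chain in $[1,x]\times[1,y]$, and let $L$ be that size for the whole box. ∎

At most $4D(1+\log N)$ pixels have span at most $D$ with a given pixel.

### Longest Chains

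**Lemma 4.1** *It is very likely that, for all $x,y$,*
$$|L(x,y)-2\sqrt{xy/N}|=O(N^{1/4}\log^{1/2}N).$$
*For fixed $\varepsilon>0$, we have $E\max_{x,y}\big(L(x,y)-(1+\varepsilon)(x+y)/\sqrt N\big)_+=O(1)$.*

**Proof:** We combine three known results.

First, give the pixels independent weights $w$ with $\Pr(w\ge k)=q^k$. The heaviest monotone path in an $nx\times ny$ box has expected weight asymptotic to $n(2\sqrt{qxy}+q(x+y))/(1-q)$ (Johansson 2000). For $q=1/N$, these weights dominate ours. Superadditivity then gives $EL(x,y)\le2\sqrt{xy/N}+O(1)$.

Second, the longest increasing sequence of a homogeneous Poisson process with $\mu$ expected points in a rectangle has mean $2\sqrt\mu-O(\mu^{1/6})$ (Baik, Deift, & Johansson 1999). Generate our coloring by blackening the occupied pixels of such a process. Only $O(1)$ points share a pixel in expectation, so $EL(x,y)\ge2\sqrt{xy/N}-O(N^{1/6})$.

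Third, the size $Y$ of a largest chain is a configuration function, so $\Pr(|Y-EY|\ge t)\le2\exp(-t^2/(2EY+t))$ (Boucheron, Lugosi, & Massart 2000).

A union bound proves the first claim. For the second, round $x,y$ up to $k_1\lceil\sqrt N\rceil$ and $k_2\lceil\sqrt N\rceil$, enlarging the box if necessary. This changes the subtracted term by $O(1)$. The excess is then greater than $t+O(1)$ with probability $O(e^{-\Omega(k_1+k_2+t)})$. Sum over $k_1,k_2$. ∎

### Chains with Small Inversions

Let $\pi(x,y)\ge0$ be deterministic and nondecreasing in both variables. For a set $S$, let $\pi(S)$ be its value at the top-right corner of the bounding box of $S$, with $\pi(\emptyset)=0$. Let $\Psi_D$ and $\Psi_0$ be the maxima of $|S|-\pi(S)$ over $D$-chains and over chains, respectively.

**Lemma 4.2** *For $1\le D\le N^{0.9}$,*
$$E(\Psi_D-\Psi_0)=O(DN^{-1/2}\log^7N+\log N).$$

**Proof:** Put $h=\lfloor N/(400\log N)\rfloor$. Let $\Gamma$ be the graph joining black pixels of span at most $9h$. A pixel has at most $N/10$ possible neighbors. Hence the expected number of connected sets of $m$ black pixels is at most $N^2(eN/10)^{m-1}N^{-m}$. Take $m=\lceil30\log N\rceil$, and call a coloring *good* if all components of $\Gamma$ have at most $m$ pixels. This fails with probability $O(N^{-30})$.

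For each coloring $\omega$, fix a $D$-chain $\gamma=\gamma(\omega)$ attaining $\Psi_D$. Call the components of its incomparability graph *clusters*. A pixel comparable with two incomparable pixels lies above both or below both. The clusters are therefore linearly ordered, with every pixel of one below every pixel of the next. Each cluster is connected in $\Gamma$, so $|\gamma|\le mL$ for good colorings.

*Anchors.* Let $e$ be the top-right corner of the bounding box of a cluster, and let $a,b>0$ satisfy $ab\ge D$. Then some pixel of the cluster is within distance $a$ of $e$ horizontally and $b$ vertically. Indeed, if $e$ is not in the cluster, a topmost and a rightmost pixel are incomparable, and their distances from $e$ have product less than $D$. The same holds for the bottom-left corner.

*Runs.* The *gap* between consecutive clusters is the rectangle from the top-right corner of the first bounding box to the bottom-left corner of the second. It is *wide* if it has at least $h$ pixels. If it is not wide, choose $a,b$ at least as large as its sides, with $ab=h$. The two anchors then have span at most $9h$.

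Thus the wide gaps cut $\gamma$ into *runs*, each connected in $\Gamma$. Call a run *inverted* if it contains an incomparable pair and is not the last run. Let $Z$ count the inverted runs. Deleting them and the last run leaves a chain, so for good colorings
$$\Psi_D-\Psi_0\le m(Z+1).$$

*The modification.* Take a good $\omega$ and an inverted run. The gap after it contains a rectangle $Q$ with the same bottom-left pixel and $h\le|Q|\le2h$. Using the sides of $Q$ as $a,b$, we find an anchor $v$ in the run whose span with every pixel of $Q$ is at most $8h$. Hence $Q$ has at most $m$ black pixels, and it contains at least $h^2/5$ pairs of white pixels $w_1<w_2$.

Choose an incomparable pair $z,z'$ in the run, labeled so that $z$ is no farther from $v$ in $\Gamma$ than $z'$ is. A shortest path from $z$ to $v$ then avoids $z'$. Obtain $\omega'$ by whitening $z'$ and blackening $w_1,w_2$. It has two properties.

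1. The pixels $z,w_1,w_2$ lie in one component of $\Gamma(\omega')$.
2. The set $\gamma(\omega')$ contains $w_1$ or $w_2$.

To see the second, note that $w_1,w_2$ are comparable with all of $\gamma$ and lie below the next cluster. So $(\gamma-\{z'\})\cup\{w_1,w_2\}$ is a larger $D$-chain with no larger value of $\pi$. It beats every $D$-chain of $\omega$.

*Counting.* We have $\Pr(\omega)\le N\Pr(\omega')$, and $(\omega',z,z',w_1,w_2)$ determines $\omega$ and the run. For good $\omega'$, the two properties leave at most $2|\gamma(\omega')|m^2\le2m^3L(\omega')$ choices of $(z,w_1,w_2)$. There are then $O(D\log N)$ choices of $z'$. Other colorings $\omega'$ allow at most $N^8$ choices and are negligible. Therefore
$$\frac{h^2}{5}\,E[Z;\text{good}]=O\big(N\cdot m^3\sqrt N\cdot D\log N\big).$$
This gives $E[Z;\text{good}]=O(DN^{-1/2}\log^6N)$, and the lemma follows. ∎

We next show that inversions can be added to a longest chain at nearly this rate.

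**Definition 4.2** Fix an integer $\ell\ge1$. Two pixels are *twins* if they are incomparable and differ by at most $\ell$ in each coordinate. A *bead* is a single black pixel or a pair of black twins. A *necklace* is a sequence of disjoint beads, with every pixel of one below every pixel of the next in the coordinatewise order. ∎

**Lemma 4.3** *Suppose that both sides of the box are $\Omega(N)$ and $\ell^2\le N^{0.9}$. Put $g=\lfloor\ell^2/(\sqrt N\log N)\rfloor$. It is likely that some necklace has $L$ beads, of which $g$ are pairs.*

**Proof:** Among necklaces with at most $g$ pairs, let $\gamma(\omega)$ maximize first the number of beads and then the number of pairs. Break ties by an order that does not depend on $\omega$. Then $\gamma$ has $L$ beads.

Call a single bead *free* if it has two neighboring beads and differs from all their pixels by more than $\ell$ in each coordinate. Let $Y$ count the single beads that are not free.

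We first show that $EY=o(\sqrt N)$. Suppose that $Y\ge8k+2$, and choose one pixel from each bead. The resulting chain has $k$ disjoint steps of length at most $2\ell$ in the same coordinate. The expected number of chains formed by $k$ such steps is at most
$$2\binom{N+k}{k}(2\ell+1)^k\binom{N+2k}{2k}N^{-2k}\le(CN\ell/k^3)^k.$$
Taking $k=\lceil(2CN\ell)^{1/3}\rceil=o(\sqrt N)$ proves the claim.

Let $\mathcal B$ be the event that $\gamma$ has fewer than $g$ pairs. Take $\omega\in\mathcal B$, a free bead $z$, and any of its $2\ell^2$ twins $z'$. The pixel $z'$ is white, since otherwise it could be added to $\gamma$. Blacken it to obtain $\omega'$. The optimum strictly improves, so $\gamma(\omega')$ contains $z'$.

The pixel $z'$ is not a free bead of $\gamma(\omega')$. If it were, replacing it by $z$ would give an equally good necklace in $\omega$. We sum $\Pr(\omega)$ over the triples $(\omega,z,z')$ in the two remaining cases.

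*Case 1: $z'$ belongs to a pair of $\gamma(\omega')$.* Given $\omega'$, there are at most $2g$ choices of $z'$, and $z$ is a black twin of $z'$. The probability that some pixel has 200 black twins is at most $N^2(2N^{-0.1})^{200}$. Since $\Pr(\omega)\le N\Pr(\omega')$, this case contributes $O(Ng)$.

*Case 2: $z'$ is a single bead that is not free.* Then $z\notin\gamma(\omega')$, because $z$ and $z'$ are incomparable. Whiten $z$ to obtain $\omega''$. We have $\gamma(\omega'')=\gamma(\omega')$ and $\Pr(\omega'')=\Pr(\omega)$, and $(\omega'',z,z')$ determines $\omega$. This case contributes at most $2\ell^2EY$.

Consequently,
$$2\ell^2\,E[\text{number of free beads};\mathcal B]\le O(Ng)+2\ell^2EY=o(\ell^2\sqrt N).$$
There are at least $L-g-Y$ free beads, and it is likely that this number is $\Omega(\sqrt N)$. Hence $\Pr(\mathcal B)\to0$. ∎

## 5 Mathematical Analysis of the Models

### The Shape of an Optimal Region

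A *histogram* is a set of adjacent columns standing on a common base, with unimodal heights, or a rotation of such a set.

**Lemma 5.1** *In both models, for fixed $\varepsilon>0$, the following are very likely.*

*(a) Every histogram with $A$ pixels contains $O(A/N+\log^2N)$ noise pixels.*

*(b) Every pixel has span at most $N^{1-\varepsilon}$ with only $O(1)$ noise pixels. Every histogram with at most $N^{1-\varepsilon}$ pixels contains $O(1)$ noise pixels.*

**Proof:** By Chernoff's bound, every rectangle $Q$ contains $O(|Q|/N+\log N)$ noise pixels. Group the columns of a histogram dyadically by their distance from a tallest one. This covers it by $O(\log N)$ rectangles of total size $O(A)$, which proves (a).

Some pixel has span at most $N^{1-\varepsilon}$ with $k$ noise pixels with probability at most $N^2(CN^{-\varepsilon}\log N)^k$. Take $k$ to be a large constant. Finally, each pixel of a histogram and the base pixel of a tallest column span a rectangle inside the histogram. This proves (b). ∎

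In the rectangle model, let $d=\lceil C_0\sqrt K\rceil$ for a large constant $C_0$. Let $R^\circ$ be $R$ without its outer $d$ layers. The pixels sharing neither a row nor a column with $R^\circ$ form four *corner boxes*. In each, let the coordinates increase away from $R^\circ$.

A corner box meets $R$ in a $d\times d$ square. When applying Section 4 to its noise pixels, we fill this square with independent auxiliary noise.

**Lemma 5.2** *In the rectangle model, the following is very likely. For every optimal $P$ and $1\le D\le N^{0.9}$, the noise pixels of $P$ are covered by:*

* *twelve histograms, each with at most $X+d^2$ pixels;*
* *$O((X+K)/D)$ exceptional pixels;*
* *two $D$-chains in opposite corner boxes, whose maximum coordinates $(x_1,y_1)$ and $(x_2,y_2)$ satisfy $x_1+y_1+x_2+y_2\le X+4d$.*

*An empty $D$-chain is assigned the coordinates $(0,0)$.*

**Proof:** It is very likely that there are at most $2N$ noise pixels, so (1) with $\lambda=0$ gives $hit(R-P)\le2N$. For large $C_0$, it is also very likely that the $d$ outermost lines on each side of $R$ contain more than $2N$ black pixels, and that $R^\circ$ does too.

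Thus $P$ contains a pixel $o\in R^\circ$. Moreover, $P\cap R$ meets all four outer strips and is connected by (F1), so it meets every row and column of $R^\circ$. It follows that the parts of $P-R$ outside the corner boxes are four histograms.

Fix a topmost pixel $t$, a rightmost pixel $r$, a bottommost pixel, and a leftmost pixel of $P$. Consider the top-right box $B$. Let $x_0$ be the column of $t$ or the last column of $R^\circ$, whichever is farther right. If $(x,y)\in P\cap B$ and $x>x_0$, then $(x_0,y)\in P$ by (F2), applied with $t$, $o$, and $(x,y)$. So the part of $P\cap B$ to the right of $t$ is a histogram. Symmetrically, so is the part above $r$. Call the rest of $P\cap B$ its *stem*, and treat the other boxes in the same way.

If the top-right stem is nonempty, then $t$ is to the right of $R^\circ$ and $r$ is above $R^\circ$. The top-left and bottom-right stems are then empty. By symmetry, all nonempty stems lie in two opposite boxes.

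Two incomparable pixels of the top-right stem span a rectangle contained in $P$, by (F2) applied with these two pixels, $t$, and $o$. Call a noise pixel of the stem *exceptional* if it lies in a rectangle of at least $D$ pixels inside $P\cap B$. The other noise pixels of the stem form a $D$-chain.

For each exceptional pixel, shrink its rectangle around it to between $D$ and $2D$ pixels. By Lemma 5.1(b), each pixel lies in $O(1)$ of these rectangles. Since $|P\cap B|\le X+d^2$, there are $O((X+K)/D)$ exceptional pixels.

Finally, the corner $(x_i,y_i)$ of a nonempty $D$-chain is in $P$, since it belongs either to the $D$-chain or to a rectangle spanned by an incomparable pair. A monotone path in $P$ from $o$ to this corner has at least $x_i+y_i-2d$ pixels outside $R$. The two paths share only $o$. ∎

### The Rectangle Model

**Proof of Theorem 2.1(a):** Take $j=1-\varepsilon/4$, $D=K\log N$, and $\pi(x,y)=(1+\varepsilon/2)(x+y)/\sqrt N$. Note that $(1+\varepsilon/2)/\sqrt N\le(1-\varepsilon/2)/K$ and $d=O(\sqrt N)$. Lemmas 4.1, 4.2, 5.1, and 5.2 give
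$$hit(P-R)\le(1-\varepsilon/2+o(1))X/K+O_p(\log^8N).$$
By (1) with $\lambda=j/K$ and Lemma 3.2(b), $X=O_p(K\log^8N)$. In particular, it is likely that $X\le N^{0.55}$.

Now apply Lemma 5.2 with $D=N^{0.6}$. The histograms and the exceptional pixels contribute $O(1)$, by Lemma 5.1(b). The $D$-chains lie in fixed squares of side $N^{0.56}$ at the corners of $R^\circ$. The expected number of noise pairs of span at most $D$ in these squares is $O(N^{-0.28}\log N)$. So it is likely that both $D$-chains are chains, and Lemma 4.1 gives
$$hit(P-R)\le(1-\varepsilon/2)X/K+O_p(1).$$
Since $|R-P|\le X$, we may now use $I_0(j)$ in (1). This yields $\varepsilon X/(4K)\le O_p(1)$. ∎

For the other two parts we need a pair of estimates. Write $\rho=N^{1/4}\log^{1/2}N$. For deterministic $1\le D\le N^{0.9}$,
$$hit(P-R)\le\sqrt N\varphi(X/N)+O\Big(\frac{X+K}{D}\Big)+O_p\Big(\rho+\frac{D\log^7N}{\sqrt N}\Big).\tag{3}$$
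To prove this, use the same four lemmas with $\pi(x,y)=2\sqrt{xy/N}$. By the Cauchy–Schwarz inequality, the two values of $\pi$ add up to at most $2\sqrt{xy/N}$, where $x=x_1+x_2$ and $y=y_1+y_2$. We have $x\le(1-\alpha)N+2d$, $y\le(1-\beta)N+2d$, and $x+y\le X+4d$. Scaling $x,y$ by $1-O(d/N)$ and using the Lipschitz property of $\varphi$ bounds the sum by $\sqrt N\varphi(X/N)+O(1)$.

In the other direction, it is likely that, for all $0\le s\le\bar s$,
$$V\ge\sqrt N\varphi(s)-(N/K)(\Lambda(s)+o(1))-O(\rho).\tag{4}$$
To prove this, let $(x,y)$ attain $\varphi(s)$. Place boxes of size $\lfloor xN/2\rfloor\times\lfloor yN/2\rfloor$ diagonally outside two opposite corners of $R$. From each corner, draw a monotone path through a longest chain of its box. These whiskers use at most $sN$ pixels outside $R$. Apply Lemmas 4.1 and 3.3.

**Proof of Theorem 2.1(b):** Put $c_N=K/\sqrt N$, $s=X/N$, and $D=K\log N$. Since $K\le N^{3/4}/\log^5N$, both $\rho$ and $DN^{-1/2}\log^7N$ are $o(N/K)$.

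Fix a positive integer $j$. Combine (1) at $\lambda=j/K$ with (3), (4), and Lemma 3.2(a), and multiply by $K/N$:
$$\max(c_N\varphi-\Lambda)\le c_N\varphi(s)-(j-o(1))s+\Lambda^*(j)+o_p(1).$$
The left side is at least $c_N\varphi(\bar s)-\Lambda(\bar s)$, and $\varphi(s)\le\varphi(\bar s)$. Taking $j=1$ shows that $s\le\Lambda(\bar s)+1$ is likely. On this bounded range, $\Lambda(s)$ is the maximum of $js-\Lambda^*(j)$ over finitely many integers $j$. Hence
$$c_N\varphi(s)-\Lambda(s)\ge\max(c_N\varphi-\Lambda)-o_p(1).$$
For $c<\infty$, the claim follows by compactness. For $c=\infty$, comparison with $\bar s$ gives both $\varphi(s)\ge\varphi(\bar s)-o_p(1)$ and $\Lambda(s)\le\Lambda(\bar s)+o_p(1)$. Thus $s=\bar s+o_p(1)$. ∎

**Proof of Theorem 2.1(c):** Put
$$D_0=K/J,\qquad T=NJ^2/K,\qquad F=\sqrt N\varphi(\bar s).$$
Then $D_0\le N^{5/6}$, $T\le N^{1/3}$, and $TD_0=NJ$. Each of $N^{1/4}$, $N/K$, $J$, and $D_0/\sqrt N$ is at most $T$. By (4), $V\ge F-O(T\log^{1/2}N)$.

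For the upper bound, take $j=J\log^{3.5}N$. Lemma 3.2(a) gives $I(j)=O_p(T\log^7N)$. By (1) at $\lambda=j/K$ and (3) with $D=D_0$,
$$jX/K\le O(JX/K)+O_p(T\log^7N).$$
Hence $X=O_p(NJ\log^{3.5}N)$.

For the lower bound, (1) at $\lambda=0$ gives $V\le hit(P-R)$. Together with (3) and the upper bound on $X$, this yields $\varphi(X/N)\ge\varphi(\bar s)-o_p(1)$. So it is likely that $X=\Omega(N)$. This suffices when $K\le N^{3/4}\log^6N$, because then $J\le\log^4N$.

For larger $K$, we have $J\ge\log^4N$ and $T=D_0/\sqrt N=K^{1/3}\ge N^{1/4}\log^2N$. Take the whiskers used for (4) at $s=\bar s$. Replace one of the two chains by the necklace of Lemma 4.3, with $\ell=\lfloor\sqrt{D_0}\rfloor$. The bounding boxes of its beads, joined by monotone paths, form a whisker.

The necklace has $g=(1+o(1))T/\log N$ more black pixels than the chain. The two whiskers use at most $2N+g(\ell+1)^2=O(NJ/\log N)$ pixels, which is below $N^{5/4}$. The loss in Lemma 3.3 is therefore $O(T/\log^2N)$. Since $\rho=o(T/\log N)$, it is likely that
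$$V\ge F+T/(2\log N).$$
Compare this with (3) for $D=D_0/\log^9N$, where the last term is $o_p(T/\log N)$. We obtain
$$X+K=\Omega(DT/\log N)=\Omega(NJ/\log^{10}N).$$
Finally, $K\le N^{-1/6}\cdot NJ$, so the term $K$ is negligible. ∎

### The Half-Grid Model

**Proof of Theorem 2.2:** It is very likely that there are at most $N$ noise pixels, so $hit(R-P)\le N$ by (1). Each column of $R$ has at least $N/2-K$ black pixels. Thus $P\cap R$ misses at most two columns, and the columns that it meets are consecutive by (F1). Hence $P-R$ is a union of at most three histograms.

By (1) at $\lambda=1/(2K)$ and Lemma 5.1(a),
$$X/(2K)\le O(X/N+\log^2N)+I(1/2).$$
Lemma 3.2(b) now shows that $X=O(K\log^2N)\le N^{1-\varepsilon/2}$ is very likely. Lemma 5.1(b) then improves the inequality to $X/(2K)\le O(1)+I_0(1/2)$, for all optimal regions at once. Taking expectations proves the upper bound, since $X\le N^2$ always.

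For the lower bound, let $k=\lfloor K/4\rfloor$. With probability at least $1/2$, the first $k$ and the last $k$ pixels of layer 1 are all white. On this event, take an optimal $P$ with the largest overshoot, and suppose that $X<k$.

By (F1), $P-R$ is connected or empty, so it avoids the $k$ columns at one end, say the left. Since $|R-P|<k$, the leftmost pixel of $P$ in layer 1 lies in these columns and is white. Remove it, and add one pixel directly above a topmost remaining pixel. The result is rectilinear, because every row of $P\cap R$ contains the middle column. It has the same support, no fewer black pixels, and a larger overshoot. This is a contradiction, so the expectation is at least $k/2$. ∎
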